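\documentclass[authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{Nonlinear Reduced-Bias Extreme Value Index Estimators:
A Short Proof Through Exponential Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Reduced-bias estimators of a positive extreme value index (EVI) are compared
through their third-order asymptotic representations. Henriques-Rodrigues,
Caeiro and Gomes have stated such a representation for nonlinear corrections of
the power mean and Lehmer mean estimators, deducing it from two expansions
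quoted from earlier work. We give a short proof that starts from the
third-order condition itself. To the required accuracy, a log-excess is a signed
mixture of three exponential variables, so all the bias constants can be read
off from the moments of the exponential law. The proof needs no further
assumption when the estimator uses only nonnegative powers of the log-excesses.
For negative powers and for the geometric mean, the original statement is false
in general. We determine exactly the threshold sequences for which it holds, and
we prove it for all intermediate sequences under a smoothness condition met by
the usual models.
\end{abstract}

\end{frontmatter}

\section{Introduction and theoretical framework}

The extreme value index (EVI) measures the weight of the right tail of a
distribution. For heavy tails, it is most often estimated by the average of the
log-excesses over a high order statistic (\citet{hill1975}). The average can be
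replaced by a power mean (\citet{gm2001,segers2001}) or by a Lehmer mean
(\citet{penalva2020}). In each case the dominant bias can be cancelled by a
multiplicative factor, which leads to reduced-bias (RB) estimators
(\citet{caeiro2005,cabral2016,hcg2024}).

Recently, \citet{hcg2026} proposed nonlinear reduced-bias (NRB) versions of the
power mean and Lehmer mean estimators. Their main result, Theorem~4.3, gives the
variance and the remaining bias when the second-order parameters are known. It
is obtained by multiplying the correction factor by third-order expansions of
the two uncorrected estimators. The work lies in those expansions, which are
quoted from \citet{hcg2024} and from a thesis of Cabral. The customary route to
such expansions (see, for instance, \citet{dekkers1989,ghp2002}) starts from
uniform inequalities for higher-order regular variation (\citet{fhl2006}). One
then expands the $p$-th power of each log-excess, studies each of the resulting
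sums, and evaluates the integral attached to it.

The purpose of this paper is to replace that route by a shorter one. We expand
the \emph{distribution} of a log-excess, once, and find a signed mixture of
three exponential laws. This step does not involve $p$ or the estimator. The
bias integrals become first and second differences of
$\lambda\mapsto\lambda^{-p}$, and the power, geometric and Lehmer means are
handled together. No theorem on regular variation is needed. The probabilistic
tools are the representation of exponential order statistics in
\citet{renyi1953}, Chebyshev's inequality and the classical limit theorems for
independent and identically distributed (i.i.d.) variables.

These ideas have precedents. Expansions of the tail in powers go back to
\citet{hall1982}. A two-component Pareto mixture is used in \citet{pengqi2004},
and Proposition~2.3 of \citet{bjs2009} is a uniform second-order approximation
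of the excess law. Our mixture formula is a third-order counterpart of these,
with a relative error bound that can be integrated against powers. Conditioning
on the threshold is classical (\citet{goldiesmith1987}), and a coupling with the
strict Pareto model, with an explicit first-order bias, appears in
\citet{zhou2026}.

One part of the original statement cannot be proved, because it is false.
Negative powers and logarithms are sensitive to near ties at the threshold, and
the third-order condition does not exclude these. We prove the statement for
every tuning parameter and every threshold sequence for which it is true, and
give a counterexample with a continuous distribution function for all the
others.

\subsection{Background and tail conditions}

Let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of an i.i.d.\ sample
from a distribution function $F$, and put $U(t):=F^{\leftarrow}(1-1/t)$. As in
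\citet{hcg2026}, we work under the following third-order condition (TOC): for
each $y>0$, as $t\to\infty$,
\begin{equation}\label{eq:TOC}
\log\frac{U(ty)}{U(t)}=\xi\log y+A(t)\frac{y^\rho-1}{\rho}
+A(t)B(t)\left(\frac{y^{2\rho}-1}{2\rho}+o(1)\right),
\end{equation}
where $A(t)=\xi\beta t^\rho$ and $B(t)=\delta\beta t^\rho$, with $\xi>0$,
$\rho<0$ and $\beta,\delta\ne0$. The number $k=k_n$ of upper order statistics is
always intermediate, that is, $k\to\infty$ and $k/n\to0$.

For negative powers and logarithms we shall also consider the differentiated
form of \eqref{eq:TOC}: $U$ is continuously differentiable for large $t$, and
\begin{equation}\label{eq:S}
\frac{tU'(t)}{U(t)}=\xi+A(t)+A(t)B(t)(1+o(1)).
\end{equation}
The Fr\'echet, Burr, generalized Pareto and half-$t$ models satisfy
\eqref{eq:S}, since for each of them $U(t)=t^\xi H(t^\rho)$, with $H$ analytic
and positive near $0$.

Section~\ref{sec:classes} defines the estimators and their constants.
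Section~\ref{sec:asymp} contains the theorem and its proof, followed by the
study of its range of validity. Section~\ref{sec:conclusions} concludes.

\section{Generalized means and their bias reduction}\label{sec:classes}

We write
\[
M^{(p)}_{k,n}:=\frac1k\sum_{i=1}^k(\log X_{n-i+1:n}-\log X_{n-k:n})^p,
\qquad \kappa:=1-2\rho+\delta\rho,
\]
and, for $j=1,2$, $u_j:=(1-j\rho)^{-p}$ and $l_j:=\log(1-j\rho)$. The constants
below are those of \citet{hcg2026}, in this notation.

\medskip
\noindent{\bf Power mean--type estimators:} For $p>-1/2$, $p\neq0$, let
$\widehat\xi^{\rm PM}(p,k):=\bigl(M^{(p)}_{k,n}/\Gamma(p+1)\bigr)^{1/p}$, and
\begin{equation}\label{eq:PM}
\begin{gathered}
\sigma^2_{\rm PM}=\frac{\xi^2}{p^2}
\left(\frac{\Gamma(2p+1)}{\Gamma^2(p+1)}-1\right),\qquad
b_{\rm PM}=\frac{u_1-1}{p\rho},\\
b'_{\rm PM}=\frac{p\kappa u_2-2(1-p\rho)u_1-(p-1)u_1^2+1-\delta p\rho}
{2\xi p^2\rho^2}.
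\end{gathered}
\end{equation}
For $p=0$, the estimator is $e^\gamma$ times the geometric mean of the
log-excesses, where $\gamma$ is Euler's constant, and
\begin{equation}\label{eq:PM0}
\sigma^2_{\rm PM}=\frac{\xi^2\pi^2}{6},\qquad
b_{\rm PM}=-\frac{l_1}{\rho},\qquad
b'_{\rm PM}=\frac{l_1^2+2(1-\rho)l_1-\kappa l_2}{2\xi\rho^2}.
\end{equation}

\medskip
\noindent{\bf Lehmer mean--type estimators:} For $p>1/2$, let
$\widehat\xi^{\rm L}(p,k):=M^{(p)}_{k,n}/\bigl(pM^{(p-1)}_{k,n}\bigr)$, with
$M^{(0)}_{k,n}=1$, and
\begin{equation}\label{eq:L}
\sigma^2_{\rm L}=\frac{\xi^2\Gamma(2p-1)}{\Gamma^2(p)},\qquad
b_{\rm L}=u_1,\qquad
b'_{\rm L}=\frac{\kappa u_2+\rho u_1-(1-\rho)u_1^2}{\xi\rho}.
\end{equation}

\medskip
\noindent{\bf Nonlinear RB estimators:} For $\bullet\in\{{\rm PM},{\rm L}\}$ and
known $(\rho,\beta)$, let
\begin{equation}\label{eq:NRB}
\widehat\xi^{\rm NRB\bullet}(p,k):=\widehat\xi^{\bullet}(p,k)
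\left(2-\exp\{b_\bullet\,\beta\,(n/k)^\rho\}\right).
\end{equation}

We call $p$ \emph{regular} if $p>0$ in the PM class, or $p\ge1$ in the L class.
The other values, $-1/2<p\le0$ and $1/2<p<1$ respectively, are called
\emph{singular}. They are those for which the estimator averages a function of
the log-excesses that is unbounded near zero.

\section{Asymptotic results}\label{sec:asymp}

Throughout, $R_n$ stands for any term of the form
\[
O_p\bigl(A(n/k)/\sqrt k\bigr)+o_p\bigl(A^2(n/k)\bigr).
\]

\begin{theorem}\label{theo:main}
Assume the TOC, in \eqref{eq:TOC}, and let $k$ be intermediate. Let
$\bullet\in\{{\rm PM},{\rm L}\}$ and, if $p$ is singular, assume also
\eqref{eq:S}. Then, jointly,
\begin{align}
\widehat\xi^{\bullet}(p,k)&\overset{d}{=}\xi+\frac{\sigma_\bullet}{\sqrt k}Z_k^\bullet
+b_\bullet A(n/k)+b'_\bullet A^2(n/k)+R_n,\label{eq:plain}\\
\widehat\xi^{\rm NRB\bullet}(p,k)&\overset{d}{=}\xi+\frac{\sigma_\bullet}{\sqrt k}Z_k^\bullet
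+\left(b'_\bullet-\frac{3b_\bullet^2}{2\xi}\right)A^2(n/k)+R_n,\label{eq:main}
\end{align}
where the law of $Z_k^\bullet$ does not depend on $F$ and converges to
$\mathcal N(0,1)$.
\end{theorem}

\begin{remark}\label{rem:form}
Theorem~4.3 of \citet{hcg2026} is \eqref{eq:main} with the remainder written as
$o_p(A^2(n/k))$. If $\sqrt k\,|A(n/k)|\to\infty$, then $R_n$ already has this
form. For any intermediate $k$, that form is reached by moving the first part of
$R_n$ into the normal term. This changes $Z_k^\bullet$ by $O_p(A(n/k))$, which
affects neither its limit nor \eqref{eq:plain}. As is customary, ``standard
normal'' in the original statement is read asymptotically: for the Hill
estimator in a strict Pareto model, $Z_k^\bullet$ is a standardized gamma
variable.
\end{remark}

\subsection{The law of a log-excess}

Let $E$ be a standard exponential variable. For large $t$ and $x\ge0$, put
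\[
a=a(t):=\beta t^\rho,\qquad
\psi_t(x):=\frac1\xi\log\frac{U(te^x)}{U(t)},\qquad
h(x):=\frac{e^{\rho x}-1}{\rho}.
\]
Thus $\xi\psi_t(E)$ is a log-excess over $U(t)$. The function $h$ is bounded,
$0\le h(x)\le x$ and $h'=1+\rho h$. Moreover,
$h(x)+\frac\rho2h^2(x)=(e^{2\rho x}-1)/(2\rho)\in[0,x]$.

\begin{lemma}\label{lem:mix}
Assume \eqref{eq:TOC}. Let $w\equiv1$; if \eqref{eq:S} holds, we may also take
$w=h$. As $t\to\infty$, uniformly in $x\ge0$ and $v>0$,
\begin{align}
\psi_t(x)&=x+ah(x)+\delta a^2\left[h(x)+\tfrac\rho2h^2(x)\right]+o(a^2)w(x),
\label{eq:unif}\\
e^{v}\,\PP(\psi_t(E)>v)&=1+ah(v)
+a^2\left[(\delta-1)h(v)+\tfrac\kappa2h^2(v)\right]+o(a^2)w(v).\label{eq:mix}
\end{align}
\end{lemma}

\begin{proof}
The remainder in \eqref{eq:unif} is $r(te^x)-r(t)$, where
\[
r(t):=\frac{\log U(t)}{\xi}-\log t-\frac{a(t)}{\rho}-\frac{\delta a^2(t)}{2\rho}.
\]
The TOC says that $r(ty)-r(t)=o(t^{2\rho})$ for each $y>0$. We use the familiar
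dyadic summation (cf.\ \citet[Chapter~3]{bgt1987}). Taking $y=2$ and summing a
geometric series, we get $r(2^js)-r(s)=o(t^{2\rho})$, uniformly in $s\ge t$ and
$j\ge0$. Apply this to $s=t$ and $s=te^x$, and let $j\to\infty$. Since
$r(2^jte^x)-r(2^jt)\to0$, we obtain \eqref{eq:unif} with $w\equiv1$. Under
\eqref{eq:S} we have $tr'(t)=o(t^{2\rho})$, and integration gives
\eqref{eq:unif} with $w=h$.

Given $v>0$, let $x:=\sup\{z\geq 0:\psi_t(z)\le v\}$, so that
$\PP(\psi_t(E)>v)=e^{-x}$. Arbitrarily near $x$, the function $\psi_t$ takes
both values $\le v$ and values $>v$. As $h$ and $w$ are continuous,
\eqref{eq:unif} therefore holds with $v$ on its left-hand side. In particular,
$v-x=O(a)w(x)$, and so $w(x)\le2w(v)$ for large $t$. Taylor's formula now gives
\begin{align*}
e^{v-x}&=1+ah(x)+a^2\left[\delta h(x)+\tfrac{1+\delta\rho}{2}h^2(x)\right]
+o(a^2)w(v),\\
h(x)&=h(v)-ah(v)\bigl(1+\rho h(v)\bigr)+O(a^2)w(v).
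\end{align*}
Substituting the second line into the first proves \eqref{eq:mix}.
\end{proof}

By \eqref{eq:mix}, the survival function of $\psi_t(E)$ is, up to the remainder,
a linear combination of $e^{-\lambda v}$ for $\lambda=1,\,1-\rho,\,1-2\rho$. We
thus only need moments of exponential laws. The functions to be averaged are
\[
f_q(v):=\frac{v^q}{\Gamma(q+1)}\qquad\text{and}\qquad \ell(v):=\gamma+\log v,
\]
for which $\mu(\lambda):=\EE f(E/\lambda)$ equals $\lambda^{-q}$ and
$-\log\lambda$, respectively. For either choice of $f$, put
\begin{gather*}
d_1:=\frac{\mu(1-\rho)-\mu(1)}{\rho},\qquad
d_2:=\frac{\mu(1-2\rho)-2\mu(1-\rho)+\mu(1)}{\rho^2},\\
m(a):=ad_1+a^2\left[(\delta-1)d_1+\tfrac\kappa2d_2\right].
\end{gather*}

\begin{lemma}\label{lem:mom}
Assume \eqref{eq:TOC} and let $f=f_q$ with $q\ge0$. If \eqref{eq:S} holds, allow
also $f=f_q$ with $-1/2<q<0$, and $f=\ell$. Then $D_t:=f(\psi_t(E))-f(E)$
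satisfies
\[
\EE D_t^2=O(a^2)\qquad\text{and}\qquad \EE D_t=m(a)+o(a^2).
\]
\end{lemma}

\begin{proof}
There is nothing to prove for the constant $f_0$. Otherwise $f'(v)=Cv^{q-1}$,
with $q=0$ for $\ell$. Take $w\equiv1$ if $q>0$, and $w=h$ if $q\le0$. By
\eqref{eq:unif}, for large $t$,
\[
|\psi_t(E)/E-1|\le2|a|+a^2w(E)/E .
\]
If $q\le0$, this bound is $O(a)$, and the mean value theorem gives
$D_t=O(a)E^q$. If $q>0$, then $D_t$ is bounded on the event $\{E<4a^2\}$, whose
probability is at most $4a^2$. Off this event the bound is at most
$\min\{1/2,\,|a|(2+E^{-1/2})\}$, so that $D_t=O(a)(E^q+E^{q-1/2})$. In both
cases $\EE D_t^2=O(a^2)$.

As $f$ is monotone, Fubini's theorem gives
\[
\EE[f(V)-f(E)]=\int_0^\infty f'(v)\bigl(\PP(V>v)-e^{-v}\bigr)\,dv
\]
for every $V\ge0$ with $\EE|f(V)|<\infty$. The choice $V=E/\lambda$ shows that
$\int_0^\infty f'(v)e^{-v}h^j(v)\,dv=d_j$ for $j=1,2$. Now take $V=\psi_t(E)$
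and insert \eqref{eq:mix}. The remainder contributes $o(a^2)$, because
$\int_0^\infty v^{q-1}e^{-v}w(v)\,dv<\infty$.
\end{proof}

\subsection{Representation of the estimators}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Write $X_i=U(Y_i)$, with $Y_i$ i.i.d.\ standard Pareto, and let $T:=Y_{n-k:n}$.
By R\'enyi's representation, the variables $\log(Y_{n-i+1:n}/T)$, $1\le i\le k$,
are the order statistics of i.i.d.\ standard exponential variables
$E_1,\dots,E_k$, independent of $T$. Up to their order, the log-excesses are
therefore $\xi\psi_T(E_i)$. The variable $1/T$ has the ${\rm Beta}(k+1,n-k)$
law, whose mean and variance give $T=(n/k)(1+O_p(k^{-1/2}))$.

From now on $a:=a(n/k)=A(n/k)/\xi$, so that $a(T)=a+O_p(a/\sqrt k)$.
Lemma~\ref{lem:mom} and Chebyshev's inequality, applied conditionally on $T$,
yield
\begin{equation}\label{eq:avg}
\frac1k\sum_{i=1}^kf(\psi_T(E_i))=\bar f+m(a)+R_n,\qquad
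\bar f:=\frac1k\sum_{i=1}^kf(E_i).
\end{equation}

The ratio $\widehat\xi^\bullet(p,k)/\xi$ is a smooth function $\Phi$ of the
left-hand side of \eqref{eq:avg}, with $\Phi(\mu(1))=1$. For the Lehmer mean,
$f$ has two components and \eqref{eq:avg} is read componentwise. The following
table lists $f$ and $\Phi$, together with $b:=\Phi'd_1$, $c:=\Phi'd_2$ and
$Q:=\frac12\Phi''(d_1,d_1)$, the derivatives being taken at $\mu(1)$.
\begin{center}
\small
\begin{tabular}{@{}lccccc@{}}
\toprule
 & $f$ & $\Phi$ & $b$ & $c$ & $Q$\\
\midrule
PM, $p\ne0$ & $f_p$ & $x^{1/p}$ & $\dfrac{u_1-1}{p\rho}$
 & $\dfrac{u_2-2u_1+1}{p\rho^2}$ & $\dfrac{(1-p)b^2}{2}$\\[3mm]
PM, $p=0$ & $\ell$ & $e^x$ & $-\dfrac{l_1}{\rho}$
 & $\dfrac{2l_1-l_2}{\rho^2}$ & $\dfrac{b^2}{2}$\\[3mm]
L & $(f_p,f_{p-1})$ & $x/y$ & $u_1$
 & $\dfrac{2(u_2-u_1)}{\rho}$ & $\dfrac{u_1-(1-\rho)u_1^2}{\rho}$\\[2mm]
\bottomrule
\end{tabular}
\end{center}
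Expand $\Phi$ to second order at $\bar f$. Since
$\bar f=\mu(1)+O_p(k^{-1/2})$, evaluating the derivatives at $\mu(1)$ instead
costs only $O_p(a/\sqrt k)$. Hence
\[
\widehat\xi^\bullet(p,k)/\xi=\Phi(\bar f)+ba
+\left[(\delta-1)b+\tfrac\kappa2c+Q\right]a^2+R_n .
\]
In each row of the table, $b=b_\bullet$ and the bracket equals $\xi b'_\bullet$,
as given in \eqref{eq:PM}--\eqref{eq:L}.

Define $Z_k^\bullet:=\xi\sqrt k\,(\Phi(\bar f)-1)/\sigma_\bullet$, a function of
$E_1,\dots,E_k$ only. From $\EE E^s=\Gamma(s+1)$ and
${\rm Var}(\log E)=\pi^2/6$, the variances of $f_p(E)/p$, $\ell(E)$ and
$f_p(E)-f_{p-1}(E)$ are the three values of $\sigma_\bullet^2/\xi^2$. The
central limit theorem and the delta method give
$Z_k^\bullet\overset{d}{\to}\mathcal N(0,1)$, which proves \eqref{eq:plain}.

Finally, as in \citet{hcg2026}, multiply \eqref{eq:plain} by
$2-e^{ba}=1-ba-\frac12b^2a^2+O(a^3)$. The terms in $a$ cancel, the coefficient
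of $a^2$ becomes $\xi(\xi b'_\bullet-\frac32b^2)$, and all other new terms are
of the form $R_n$. This is \eqref{eq:main}.
\end{proof}

\begin{remark}
Only the last paragraph depends on the correction. A factor
$1-ba+\theta b^2a^2+o(a^2)$ leaves the bias coefficient
$b'_\bullet-(1-\theta)b_\bullet^2/\xi$. The linear RB estimators have
$\theta=0$, the exponential ones have $\theta=1/2$, and those in \eqref{eq:NRB}
have $\theta=-1/2$.
\end{remark}

\subsection{Singular values of the tuning parameter}

Theorem~4.3 of \citet{hcg2026} includes the singular values of $p$ under the TOC
alone, although the authors note that the range $-1/2<p<0$ is still being
studied. The next result settles this case.

\begin{proposition}\label{prop:sing}
Fix $\xi,\rho,\beta,\delta$, a singular $p$ and an intermediate sequence $k$.
\begin{itemize}
\item[(i)] If $\sqrt k\,A(n/k)$ is bounded, then \eqref{eq:plain} and
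\eqref{eq:main} hold for every $F$ satisfying \eqref{eq:TOC}, after a change of
$Z_k^\bullet$ by $o_p(1)$.
\item[(ii)] Otherwise, there is a continuous $F$ satisfying \eqref{eq:TOC} for
which $\widehat\xi^\bullet(p,k)$ and $\widehat\xi^{\rm NRB\bullet}(p,k)$ tend to
$0$ in probability along a subsequence. In particular, \eqref{eq:plain} and
\eqref{eq:main} fail.
\end{itemize}
\end{proposition}

\begin{proof}
Choose a continuously differentiable function $G$ on $[0,\infty)$, with
$1/2\le G'\le2$, such that $G(s)=s+a(e^s)/\rho+\delta a^2(e^s)/(2\rho)$ for
large $s$. The model $U_0(t):=\exp\{\xi G(\log t)\}$ satisfies \eqref{eq:TOC}
and \eqref{eq:S}.

(i) Put $V_i:=\psi_T(E_i)$ and $W_i:=G(\log T+E_i)-G(\log T)\ge E_i/2$. By
\eqref{eq:unif}, $\varepsilon:=\max_i|V_i-W_i|=o_p(a^2)=o_p(1/k)$. Since
$k\min_iE_i$ is standard exponential, with probability tending to one we have
$V_i\ge E_i/4$ for all $i$. Each function $f$ in use has $f'(v)=Cv^{q-1}$ with
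$-1/2<q<1$. By the mean value theorem and the law of large numbers,
\[
\frac1k\sum_{i=1}^k|f(V_i)-f(W_i)|
\le\frac{C'\varepsilon}{\sqrt{\min_iE_i}}\cdot\frac1k\sum_{i=1}^kE_i^{q-1/2}
=o_p(k^{-1/2}).
\]
So $\widehat\xi^\bullet(p,k)$ differs by $o_p(k^{-1/2})$ from the estimator
computed from the $U_0(Y_i)$, to which Theorem~\ref{theo:main} applies. This
gives \eqref{eq:plain} with the modified $Z_k^\bullet$, and \eqref{eq:main}
follows as before.

(ii) We turn $U_0$ into a fine staircase. Pass to a subsequence along which
$ka^2\to\infty$ and the intervals $I_n:=[\log(n/k)-1,\log(n/k)+1]$ are disjoint.
The mesh $\eta_n:=|a|/\sqrt k$ satisfies $k\eta_n\to\infty$ and
$\eta_n=o(a^2)$. We may assume that $1/k<\eta_n<1$ and
$I_n\subset(0,\infty)$. The random interval
\[
J_n:=[\log Y_{n-k:n},\ \log Y_{n-k+1:n}+1/k]
\]
has mean length $2/k$. A grid of mesh $\eta_n$, shifted uniformly at random,
meets $J_n$ with probability at most $2/(k\eta_n)\to0$. Fix a deterministic
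shift for which the same bound holds.

Define a continuous, strictly increasing function $\tau$ as follows. On each
cell $[g,g+\eta_n]\subset I_n$ of this grid, $\tau$ fixes the two end points,
maps $g+\eta_n-1/k$ to $g+e^{-k^2}$, and is linear in between. Elsewhere
$\tau(s)=s$. Let
\[
U(t):=\exp\{\xi G(\tau(\log t))\}.
\]
Then $U$ is continuous and strictly increasing, so $F$ is continuous. Since
$|\tau(s)-s|\le\eta_n$ on $I_n$, we have
$\log U(t)-\log U_0(t)=o(t^{2\rho})$, and so \eqref{eq:TOC} holds.

With probability tending to one, $J_n$ lies inside one of these cells. The
smallest log-excess is then at most $z:=2\xi e^{-k^2}$. The largest is at most
$2\xi(\max_iE_i+2)$, which is at most $k$ with probability tending to one. On
these events the geometric mean of the log-excesses is at most $kz^{1/k}\to0$,
and every power mean of negative order is at most the geometric mean. For the
Lehmer mean with $1/2<p<1$,
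\[
M^{(p)}_{k,n}\big/M^{(p-1)}_{k,n}\le k^{p+1}z^{1-p}\to0 .
\]
The correction factor in \eqref{eq:NRB} tends to $1$, and the claim follows.
\end{proof}

\section{Conclusions and future work}\label{sec:conclusions}

The third-order representations of the power mean and Lehmer mean estimators,
and of their linear and nonlinear RB versions, all follow from the mixture
formula \eqref{eq:mix}. For regular $p$, the TOC is enough. For singular $p$, it
is enough exactly when $\sqrt k\,A(n/k)$ is bounded. This excludes the optimal
levels of RB estimators, where $\sqrt k\,A^2(n/k)$ has a nonzero limit, so
comparisons at those levels need a further assumption such as \eqref{eq:S}. It
would be of interest to know whether trimming the smallest log-excesses removes
that need.

\end{document}
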